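# A One-Lemma Proof of the Multi-Power Law for Quadratic Losses Across Learning Rate Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multi-Power Law of Luo et al. (2025) predicts a training loss curve from the learning rate schedule. Their main theorem derives a form of this law for SGD on a quadratic loss with power-law spectra, using a chain of auxiliary processes and seven lemmas. We prove the theorem from one elementary inequality. The expected loss is an exact linear combination of products of contraction factors, and the inequality replaces each product by an exponential. The proof covers arbitrary schedules and the full range of exponents, gives explicit constants, and does not need Gaussian noise. It also quantifies the requirement that the sum of learning rates be sufficiently large: a threshold logarithmic in the inverse peak learning rate suffices, and this order is necessary.

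## 1 Introduction

Pretraining a large language model is too expensive to repeat for many learning rate (LR) schedules, so a formula that predicts the loss from the schedule is valuable. Luo et al. (2025) proposed such a formula, the **Multi-Power Law (MPL)**. It starts from a power of the cumulative LR and subtracts one term for each decrease of the LR.

Their Theorem 1 supports the law mathematically. For stochastic gradient descent (SGD) on a random quadratic with power-law spectra, the expected loss has the multi-power form up to a small additive error. The original proof, the only earlier one we know, passes from a continuous-time process to SGD one step at a time. Each step creates an error that depends on the current iterate. The iterates must therefore be bounded separately, and the errors must then be summed over an unbounded horizon.

We ask: *can the same estimate be obtained without tracking errors along the trajectory?*

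**Our Contribution: A One-Lemma Proof.** We solve the dynamics exactly and approximate only afterwards. Let $S_k=\eta_k+\dots+\eta_t$ be the LR sum from step $k$ to step $t$. The only estimate we need on the dynamics is

$$
\Big|\prod_{j=k}^t(1-\lambda\eta_j)^2-e^{-2\lambda s}\Big|\le 6\eta_{\max}\lambda e^{-\lambda s}
\qquad\text{for } S_k\le s\le S_k+\eta_{\max},
\tag{1}
$$

which holds when $0\le\lambda\eta_{\max}\le1$. Evaluated at one point, (1) handles the initial condition. Integrated over $s$, it handles the gradient noise. This gives the following results.

1. We prove the theorem of Luo et al. in full, with an explicit non-asymptotic error bound (Section 3 and Appendix A). The argument also yields their intermediate theorem for general quadratics, with smaller constants.
2. We determine how large the LR sum must be for their error bound to hold (Section 4 and Appendix B). This part is not used in the main proof.

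## 2 Preliminary

**Schedules and LR Sums.** A schedule is a deterministic sequence $\eta_1,\dots,\eta_T\ge0$, not necessarily monotone. We fix a reference rate $\eta_0>0$ and put $\eta_{\max}:=\max_{0\le k\le T}\eta_k$. For the step $t\in\{1,\dots,T\}$ at which the loss is evaluated, write

$$
S_k:=\sum_{j=k}^t\eta_j,\qquad P_k(\lambda):=\prod_{j=k}^t(1-\lambda\eta_j),\qquad 1\le k\le t+1.
$$

In particular, $S_{t+1}=0$ and $P_{t+1}=1$.

**Gamma Integrals.** For $a>0$, let $\gamma(a,x):=\int_0^xu^{a-1}e^{-u}\,\mathrm du$ and $\Gamma(a):=\gamma(a,\infty)$. For $b>0$, the substitution $u=b\lambda$ gives

$$
\int_0^x\lambda^{a-1}e^{-b\lambda}\,\mathrm d\lambda=b^{-a}\gamma(a,bx),\qquad 0<x\le\infty.
\tag{2}
$$

## 3 Why Does the Multi-Power Law Hold on Quadratics?

### 3.1 Setup

We use the model of Luo et al. (2025, Section 4). The loss and the iteration on $\mathbb R^d$ are

$$
\mathcal L(\theta)=\tfrac12(\theta-\theta_*)^\top H(\theta-\theta_*),\qquad
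\theta_k=\theta_{k-1}-\eta_k\big(H(\theta_{k-1}-\theta_*)+\xi_k\big).
$$

The triple $(H,\Sigma,\theta_0)$ is drawn before training. Given this triple and the past, the noise $\xi_k$ has mean zero and covariance $\Sigma$. The original setting is the special case $\xi_k\sim\mathcal N(0,\Sigma)$.

Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $H$, with eigenvalues $\lambda_i$. Put $\Sigma_{ii}:=v_i^\top\Sigma v_i$ and $\Delta_i:=v_i^\top(\theta_0-\theta_*)$.

**Assumption 1** (Luo et al., 2025). The triples $(\lambda_i,\Sigma_{ii},\Delta_i)$ share one marginal law $p(\lambda,\mathcal E,\Delta)$, which satisfies the following.

- $\lambda$ has density $\lambda^{-\nu}/Z$ on $(0,\Lambda]$, where $\Lambda>0$, $0\le\nu<1$, and $Z$ is the normalizing constant.
- $\mathbb E_p[\mathcal E\mid\lambda]\propto\lambda^{-\rho}e^{-r\lambda}$, where $\rho<1-\nu$ and $r>0$.
- $\mathbb E_p[\Delta^2\mid\lambda]=D^2\lambda^{-\kappa}$, where $0\le\kappa<2-\nu$ and $D>0$.

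### 3.2 Main Theorem

Define the positive exponents $\alpha:=2-\nu-\kappa$ and $\beta:=1-\nu-\rho$, and the constants

$$
A:=\frac{d\,\Gamma(\alpha)D^2}{2^{\alpha+1}Z},\qquad B:=\frac d4\,\mathbb E_p[\mathcal E],\qquad C:=\frac2r,\qquad L_0:=B\eta_0 .
$$

The multi-power prediction is

$$
\widehat{\mathcal L}(t):=L_0+AS_1^{-\alpha}-\widehat{\mathrm{LD}}(t),\qquad
\widehat{\mathrm{LD}}(t):=B\sum_{k=1}^t(\eta_{k-1}-\eta_k)\,\widehat G(S_k),
$$

where

$$
\widehat G(x):=1-\frac{\gamma(\beta,(2x+r)\Lambda)}{\gamma(\beta,r\Lambda)}\,(Cx+1)^{-\beta}.
$$

**Theorem 1.** *Suppose that Assumption 1 holds and $\eta_{\max}\le1/\Lambda$. For every $1\le t\le T$ with $S_1>0$,*

$$
\big|\mathbb E[\mathcal L(\theta_t)]-\widehat{\mathcal L}(t)\big|
\le K_1\Big(6\eta_{\max}+\frac{e^{-\Lambda S_1}}{\Lambda}\Big)S_1^{-\alpha-1}
+K_2\,\eta_{\max}S_1^{-\beta}+12B\Lambda\,\eta_{\max}^2,
\tag{3}
$$

*where $K_1:=\alpha2^\alpha A$ and $K_2:=BC^{-\beta}\,\Gamma(\beta)/\gamma(\beta,r\Lambda)$. In particular, once $S_1\ge\max\{1,\frac1\Lambda\log\frac1{\Lambda\eta_{\max}}\}$,*

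$$
\big|\mathbb E[\mathcal L(\theta_t)]-\widehat{\mathcal L}(t)\big|
=O\big(\eta_{\max}S_1^{-\min\{\alpha+1,\beta\}}+\eta_{\max}^2\big),
\tag{4}
$$

*with an implied constant depending only on $d$ and $p$.*

Estimate (4) is Theorem 1 of Luo et al., with their conditions "sufficiently small" and "sufficiently large" made explicit. Appendix A contains the whole proof.

### 3.3 Comparison with the Original Proof

We keep the two-stage plan of Luo et al.: first treat a fixed quadratic, then average over the spectrum. The spectral integrals that produce $A$ and $\widehat G$ are also theirs. Most of the saving is in the first stage.

In the exact solution, the noise from step $k$ has weight $\eta_k^2P_{k+1}^2$. We read one factor $\eta_k$ as the length of the interval $[S_{k+1},S_k]$. Inequality (1) holds throughout this interval, so it turns the product into an exponential and the sum into an integral at the same time. Its right side involves neither $k$ nor the iterates. Since the intervals tile $[0,S_1]$, the total noise error is bounded by a single integral of an exponential.

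| Step in Luo et al. (2025, Appendix G) | In this paper |
|---|---|
| The function $U$ and the auxiliary expectations $A_0,\dots,A_T$ | Not needed |
| Scalar expansions with remainders (their Lemma 2) | Inequality (1) |
| One-step expansion of $A_k-A_{k-1}$ (their Lemma 4) | Not needed; $\widehat{\mathrm{LD}}$ comes from summation by parts |
| A priori bound on the iterates (their Lemma 5) | Not needed; the recursion is used as an identity |
| Darboux sums and accumulation of errors (their Lemmas 3 and 6) | $\int_0^{S_1}\lambda e^{-\lambda s}\,\mathrm ds\le1$ |
| Change of variables (their Lemma 7) | The same, equation (2) |
| Tail of the incomplete gamma function (their Lemma 8) | Comparison with an integral already evaluated |

## 4 The LR Sum Threshold Is Logarithmic

The last step of the original proof absorbs a term $e^{-\Omega(S_1)}$ into the right side of (4). That term carries no factor $\eta_{\max}$, so the threshold on $S_1$ implicitly depends on $\eta_{\max}$ there, as it does explicitly in Theorem 1.

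No proof can remove this dependence. The power $AS_1^{-\alpha}$ corresponds to a spectrum on all of $(0,\infty)$, whereas the true spectrum stops at $\Lambda$. The difference is

$$
R(S_1):=c\int_\Lambda^\infty\lambda^{\alpha-1}e^{-2\lambda S_1}\,\mathrm d\lambda,\qquad c:=\frac{dD^2}{2Z}.
\tag{5}
$$

**Proposition 1.** *Suppose that Assumption 1 holds, $\eta_{\max}\le1/\Lambda$ and $S_1\ge1$. Put $\varepsilon:=\eta_{\max}S_1^{-\min\{\alpha+1,\beta\}}+\eta_{\max}^2$. Then*

$$
\widehat{\mathcal L}(t)-\mathbb E[\mathcal L(\theta_t)]=R(S_1)+O(\varepsilon),
$$

*with an implied constant depending only on $d$ and $p$. Hence (4) holds uniformly on a family of such schedules if and only if $R(S_1)=O(\varepsilon)$ on that family. In that case, the family satisfies $S_1\ge\frac1{4\Lambda}\log\frac1{\eta_{\max}}-O(1)$.*

For example, fix $S\ge1$, however large, and take $\eta_0=\dots=\eta_T=S/T$ and $t=T$. As $T\to\infty$, we have $\varepsilon\to0$, while the prediction error tends to $R(S)>0$. The proposition is proved in Appendix B.

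## 5 Related Work

**Noisy Quadratic Models.** Solving the second-moment recursion in each eigendirection is standard. Zhang et al. (2019) use it to study batch sizes, and Li and Maddison (2026, Appendix E.2) record the product formula for a general schedule in a power-law model. Our starting point, equation (7), is this formula.

**Schedule-Aware Scaling Laws.** The model, the prediction $\widehat{\mathcal L}$ and estimate (4) are due to Luo et al. (2025). Qiu et al. (2025) and Li et al. (2025) model SGD by a stochastic differential equation and write the noise contribution as a convolution in cumulative LR. Li et al. (2025) also observe that integration by parts brings their law close to the MPL. Our integral over $s$ and our summation by parts are discrete counterparts of these ideas.

The functional scaling laws of Li et al. (2025; 2026) concern kernel regression and hold up to constant factors, so they do not give the additive estimate (4). Colomban et al. (2026) obtain exact asymptotic equivalents for constant and Warmup-Stable-Decay schedules with discretely distributed features. Wen et al. (2026) obtain sharp leading-order results for discrete SGD in sketched linear regression. Both work in models different from the one considered here.

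**Products versus Exponentials.** The bound $|P_k-e^{-\lambda S_k}|\le\lambda\eta_{\max}$ inside our lemma is classical. Up to the constant, it is the Poisson approximation bound of Le Cam (1960) for the event that no trial succeeds. We prove it directly, by adapting the textbook comparison of $(1-x/n)^n$ with $e^{-x}$ (Whittaker and Watson, 1927, Section 12.2). Our contribution is the observation that its weighted interval form (1) replaces the entire trajectory analysis.

## 6 Conclusions

On quadratic losses, the Multi-Power Law follows from the exact second moments of SGD, one comparison between a product and an exponential, and an average over the spectrum. The proof separates the error into discretization, the cutoff of the spectrum, and the approach to the noise floor $L_0$. Like the original theorem, it does not explain the extra power of $\eta_k$ that appears inside the law fitted to language models.

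## Appendix A: Proof of Theorem 1

In the appendices, we abbreviate $h:=\eta_{\max}$ and $S:=S_1$.

### A.1 An Estimate for Every Quadratic Loss

**Theorem 2.** *Fix $H$, $\Sigma$ and $\theta_0$ with $0\le h\lambda_i\le1$ for all $i$, and let*

$$
M:=\sum_{i=1}^d\Big[\frac{\lambda_i\Delta_i^2}{2}e^{-2\lambda_iS}
+\frac{\Sigma_{ii}}4\sum_{k=1}^t\eta_k\big(e^{-2\lambda_iS_{k+1}}-e^{-2\lambda_iS_k}\big)\Big].
$$

*Then*

$$
\big|\mathbb E[\mathcal L(\theta_t)]-M\big|\le3\sum_{i=1}^d\big(h\lambda_i^2\Delta_i^2e^{-\lambda_iS}+h^2\lambda_i\Sigma_{ii}\big).
$$

We first prove inequality (1).

**Lemma 1.** *If $0\le h\lambda\le1$, $1\le k\le t+1$ and $S_k\le s\le S_k+h$, then $|P_k(\lambda)^2-e^{-2\lambda s}|\le6h\lambda e^{-\lambda s}$.*

*Proof.* Put $q:=e^{-\lambda S_k}$. For $x\in[0,1]$, the bounds $e^{\pm x}\ge1\pm x$ give $1\ge(1-x)e^x\ge1-x^2$. Multiply these over $x=\lambda\eta_k,\dots,\lambda\eta_t$, and use $\prod_j(1-y_j)\ge1-\sum_jy_j$ for $y_j\in[0,1]$:

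$$
1\ge\frac{P_k}{q}\ge1-\sum_{j=k}^t\lambda^2\eta_j^2\ge1-h\lambda^2S_k.
\tag{6}
$$

Since $\lambda S_k\,q\le1$, this places $P_k$ in $[q-h\lambda,\,q]$. The number $e^{-\lambda s}$ lies in the same interval, because $q\ge e^{-\lambda s}\ge qe^{-h\lambda}\ge q-h\lambda$. These two nonnegative numbers thus differ by at most $h\lambda$, and their sum is at most $2q\le2e^{h\lambda}e^{-\lambda s}\le6e^{-\lambda s}$. Multiplying the difference by the sum proves the lemma. ∎

*Proof of Theorem 2.* Fix $i$, and write $(\lambda,\mathcal E,\Delta)$ for $(\lambda_i,\Sigma_{ii},\Delta_i)$. Let $m_k:=\mathbb E[(v_i^\top(\theta_k-\theta_*))^2]$. The noise is conditionally centered, so

$$
m_k=(1-\lambda\eta_k)^2m_{k-1}+\eta_k^2\mathcal E,\qquad m_0=\Delta^2.
$$

Unroll this recursion and use $\eta_k=S_k-S_{k+1}$. The contribution of direction $i$ to the expected loss is exactly

$$
\frac\lambda2m_t=\frac{\lambda\Delta^2}2P_1^2+\frac{\lambda\mathcal E}2\sum_{k=1}^t\eta_k\int_{S_{k+1}}^{S_k}P_{k+1}^2\,\mathrm ds.
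\tag{7}
$$

Replacing $P_1^2$ by $e^{-2\lambda S}$ and each integrand by $e^{-2\lambda s}$ gives the $i$-th summand of $M$. By Lemma 1 and $\eta_k\le h$, this changes (7) by at most

$$
3h\lambda^2\Delta^2e^{-\lambda S}+3h^2\lambda\mathcal E\int_0^S\lambda e^{-\lambda s}\,\mathrm ds.
$$

The integral is at most $1$. Summing over $i$ proves the theorem. ∎

### A.2 Averaging over the Spectrum

*Proof of Theorem 1.* We apply Theorem 2 conditionally on $(H,\Sigma,\theta_0)$ and take expectations. Assumption 1 enters through two identities. First, for measurable $f\ge0$ and $c$ as in (5),

$$
\frac d2\,\mathbb E_p[\lambda\Delta^2f(\lambda)]=c\int_0^\Lambda\lambda^{\alpha-1}f(\lambda)\,\mathrm d\lambda.
\tag{8}
$$

Second, as a function of $x\ge0$, the expectation $\mathbb E_p[\mathcal Ee^{-2\lambda x}]$ is proportional to $\int_0^\Lambda\lambda^{\beta-1}e^{-(2x+r)\lambda}\,\mathrm d\lambda=(2x+r)^{-\beta}\gamma(\beta,(2x+r)\Lambda)$. Normalizing at $x=0$ gives

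$$
\frac d4\,\mathbb E_p[\mathcal Ee^{-2\lambda x}]=B\big(1-\widehat G(x)\big).
\tag{9}
$$

All expectations below are finite because $\alpha,\beta>0$.

**Main Terms.** By (8) and (2), the part of $M$ containing the $\Delta_i$ has mean $AS^{-\alpha}-R(S)$. By (9), the part containing the $\Sigma_{ii}$ has mean

$$
B\sum_{k=1}^t\eta_k\big(\widehat G(S_k)-\widehat G(S_{k+1})\big)
=B\eta_0\widehat G(S)-B\sum_{k=1}^t(\eta_{k-1}-\eta_k)\widehat G(S_k),
$$

where we summed by parts and used $\widehat G(S_{t+1})=\widehat G(0)=0$. Therefore

$$
\widehat{\mathcal L}(t)-\mathbb E[M]=R(S)+L_0\big(1-\widehat G(S)\big).
\tag{10}
$$

**Error Terms.** By (2), $c\int_0^\infty\lambda^\alpha e^{-\lambda S}\,\mathrm d\lambda=K_1S^{-\alpha-1}$. Theorem 2, identity (8) and $\lambda\le\Lambda$ then give

$$
\big|\mathbb E[\mathcal L(\theta_t)]-\mathbb E[M]\big|\le6K_1hS^{-\alpha-1}+12B\Lambda h^2.
\tag{11}
$$

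For $\lambda\ge\Lambda$ we have $e^{-2\lambda S}\le\Lambda^{-1}e^{-\Lambda S}\cdot\lambda e^{-\lambda S}$, so the same integral bounds $R(S)$. For the last term of (10), we use $L_0\le Bh$ and $\gamma(\beta,\cdot)\le\Gamma(\beta)$. This gives

$$
0\le R(S)\le K_1\frac{e^{-\Lambda S}}{\Lambda}S^{-\alpha-1},\qquad
0\le L_0\big(1-\widehat G(S)\big)\le K_2hS^{-\beta}.
\tag{12}
$$

Equations (10)–(12) prove (3). Under the stated threshold, $S\ge1$ and $e^{-\Lambda S}/\Lambda\le h$, so (4) follows. ∎

**Remark.** The argument also recovers the general quadratic estimate of Luo et al. (2025, Theorem 3), under the condition $h\max_i\lambda_i\le1$ assumed in their lemmas. Summation by parts shows that $M$ equals their approximation. Taking $k=1$ in (6) gives $0\le q^2-P_1^2\le2q(q-P_1)\le2h\lambda^2Se^{-2\lambda S}$. Using this for the first term of (7) yields, for fixed $(H,\Sigma,\theta_0)$,

$$
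\big|\mathbb E[\mathcal L(\theta_t)]-M\big|\le h\sum_{i=1}^d\lambda_i^3Se^{-2\lambda_iS}\Delta_i^2+3h^2\sum_{i=1}^d\lambda_i\Sigma_{ii}.
$$

This is their bound with the constants $5$ and $15/2$ reduced to $1$ and $3$.

## Appendix B: Proof of Proposition 1

Equations (10) and (11), together with the second bound in (12), give $\widehat{\mathcal L}(t)-\mathbb E[\mathcal L(\theta_t)]=R(S)+O(\varepsilon)$ for $S\ge1$. The equivalence follows from the triangle inequality.

For the last claim, restrict the integral in (5) to $[\Lambda,2\Lambda]$:

$$
R(S)\ge\frac{c\,(2^\alpha-1)\Lambda^\alpha}{\alpha}\,e^{-4\Lambda S}.
$$

Since $\varepsilon\le(1+\Lambda^{-1})h$, the relation $R(S)=O(\varepsilon)$ implies $e^{-4\Lambda S}=O(h)$. Taking logarithms gives $S\ge\frac1{4\Lambda}\log\frac1h-O(1)$. ∎
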